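\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The smallest discrepancy threshold for second order asymptotical regularization of an interior source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second order asymptotical regularization (SOAR) recovers the source in $-\triangle u+u=p\chi_{\Omega_0}$ from Dirichlet and Neumann data with $L^\infty$ error $\delta$. It is stopped when the coupled complex boundary residual, or its total energy version, falls to $\tau\delta$. The existing theory needs $\tau$ to exceed a geometric constant, although much smaller values work better in computations. We determine how small $\tau$ may be for the continuous flow started at rest, in a smooth domain $\Omega$ with a Lipschitz source region $\Omega_0\Subset\Omega$. In dimensions two and three the borderline between convergence and worst-case blow-up is of order $|\ln\delta|^{-3/2}$, so every fixed $\tau>0$ gives strong convergence. In the plane the borderline is $\tau_*|\ln\delta|^{-3/2}$ with
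\[
\tau_*^2=\frac{31\,\zeta(5)}{8\pi^2}\int_{\partial\Omega}\frac{ds}{|\nabla U|^{3}},
\]
where $U$ is the capacitary potential of $\Omega_0$ in $\Omega$. The proof rests on a logarithmic stability estimate with its exact asymptotic constant. Under H\"older source conditions, of limited order in the case of Nesterov damping, we locate a second borderline for the convergence rate.

\medskip\noindent
\emph{Keywords:} Inverse source problems; Asymptotical regularization; Discrepancy principle; Coupled complex boundary method; Logarithmic stability.
\end{abstract}

\section{Introduction}

In this paper, starting from the second order asymptotical regularization (SOAR) of \citet{ZG}, we study how far the residual can be driven down before the method ceases to regularize. The underlying problem is to determine $p\in P=L^2(\Omega_0)$ from the boundary data $g_1,g_2$ in
\begin{equation}\label{BVP}
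-\triangle u+u=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad u=g_1,\quad \partial_n u=g_2\ \text{ on }\Gamma .
\end{equation}
Throughout, $\Omega\subset\R^d$, $d\in\{2,3\}$, is bounded and connected with $C^\infty$ boundary $\Gamma$, and $\Omega_0$ is a non-empty Lipschitz open set with $\overline\Omega_0\subset\Omega$. We assume that (\ref{BVP}) has a solution. The norm of $H^s(G)$ is written $\|\cdot\|_{s,G}$. The measured data are
\[
g_j^\delta=g_j+\delta e_j,\qquad e=(e_1,e_2)\in\mathcal B:=\{e:\ e_j\text{ real},\ \|e_j\|_{L^\infty(\Gamma)}\le1\}.
\]

The coupled complex boundary method (CCBM) of \citet{Cheng} minimizes $V(p)=\frac12\|u_{im}(p)\|^2_{0,\Omega}$, where $u=u_{re}+iu_{im}$ solves
\begin{equation}\label{CCB}
-\triangle u+u=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad \partial_nu+iu=g_2^\delta+ig_1^\delta\ \text{ on }\Gamma .
\end{equation}
SOAR is the damped flow of this functional. We start it at rest:
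\begin{equation}\label{flow}
\ddot p^\delta+\eta(t)\dot p^\delta+\nabla V(p^\delta)=0,\qquad p^\delta(t_0)=p_0,\quad \dot p^\delta(t_0)=0 .
\end{equation}
Either $\eta>0$ is a constant and $t_0=0$, or $\eta(t)=r/t$ with $r>2$ and $t_0=1$. We denote by $p^\dagger$ the solution of (\ref{BVP}) closest to $p_0$. Put
\[
D(t)=\|u_{im}(p^\delta(t))\|_{0,\Omega},\qquad D_{TE}(t)=\big(D(t)^2+\|\dot p^\delta(t)\|_P^2\big)^{1/2}.
\]
Morozov's principle stops the flow at a root of $D=\tau\delta$, and the total energy principle at a root of $D_{TE}=\tau\delta$. To cover every root of either equation, we call a time $T$ \emph{admissible} if
\begin{equation}\label{adm}
D(T)\le\tau\delta,\qquad\text{and}\qquad D_{TE}(T)\ge\tau\delta\ \text{ unless }T=t_0 .
\end{equation}
The worst-case error is
\[
\Err(\delta)=\sup\{\|p^\delta(T)-p^\dagger\|_P:\ e\in\mathcal B,\ T\text{ admissible}\}.
\]

\citet{ZG} obtain weak convergence for $\tau>C_0$, where $C_0$ is a constant with $\|u_{im}(p^\dagger)\|_{0,\Omega}\le C_0\delta$. (Our $\tau$ is their $C_0\tau$, as in their Section 6.2.) On the unit disc they use $C_0=2\sqrt{2\pi}\approx5$. Yet their best reconstructions are computed with $\tau=0.01$, and they remark that small values are often preferable. This suggests a question: \emph{what is the smallest $\tau=\tau(\delta)$ for which the stopped flow converges?} Our answer is the following.

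\begin{theorem}\label{main}
Under the above assumptions, admissible times exist for all $\tau,\delta>0$ and $e\in\mathcal B$. There are constants $0<\tau_-\le\tau_+<\infty$, depending only on $\Omega$ and $\Omega_0$, such that the following holds for every choice $\tau=\tau(\delta)>0$ with $\tau\delta\to0$ as $\delta\to0$.
\begin{itemize}
\item[(i)] If $\liminf_{\delta\to0}\tau|\ln\delta|^{3/2}>\tau_+$, then $\Err(\delta)\to0$.
\item[(ii)] If $\liminf_{\delta\to0}\tau|\ln\delta|^{3/2}<\tau_-$, there are $\delta_n\to0$ and noises in $\mathcal B$ such that every sequence $p_n\in P$ with $\|u_{im}(p_n)\|_{0,\Omega}\le\tau(\delta_n)\delta_n$ satisfies $\|p_n\|_P\to\infty$.
\item[(iii)] Let $d=2$, and let $U\in C(\overline\Omega)$ be harmonic in $\Omega\setminus\overline\Omega_0$ with $U=1$ on $\overline\Omega_0$ and $U=0$ on $\Gamma$. Then
\begin{equation}\label{taustar}
\tau_-=\tau_+=\tau_*:=\Big(\frac{31\,\zeta(5)}{8\pi^2}\int_\Gamma\frac{ds}{|\nabla U|^{3}}\Big)^{1/2},
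\end{equation}
where $\zeta$ is the Riemann zeta function. If $\tau|\ln\delta|^{3/2}\to\beta\tau_*$ with $0<\beta<1$, then $\Err(\delta)=\delta^{\,1-\beta^{-2/3}+o(1)}$.
\end{itemize}
\end{theorem}

Thus no knowledge of $C_0$ is needed for convergence. Assertion (ii) applies to any algorithm that reaches the prescribed residual, and it excludes weak convergence as well.

The related work falls into three groups. The first treats second order methods for abstract linear problems. Strong convergence and rates were proved by \citet{ZH} for constant damping, and by \citet{GHZ}, \citet{BDES} and \citet{Kin} for Nesterov's flow or iteration. The discrepancy principles used there have a threshold above the norm of the noise, which here means $\tau>C_0$, and give the rate $\delta^{2\mu/(2\mu+1)}$ under a source condition of order $\mu$. Theorem \ref{rates} below improves this rate for (\ref{BVP}) by a logarithmic factor.

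The second group deals with smoothed residuals; see \citet{ELN}, \citet{BM} and \citet{KR}. The idea that a smoothed residual calls for a smaller threshold appears in \citet{BM}. In the last two papers the smoothing is a function of the forward operator. In CCBM it has finite order, while the forward operator is infinitely smoothing, and in general the two share no singular basis. Finding their relative position is our main task.

The third group concerns logarithmic stability for elliptic equations. Upper bounds are given by \citet{Phung}, \citet{ARRV}, \citet{Bou} and \citet{RS}, and instability mechanisms by \citet{Man} and \citet{KRS}. These results address the power of the logarithm. It is also classical that capacity governs the widths of classes of holomorphic functions \citep{Wid}. Formula (\ref{taustar}) needs the leading constant in a stability estimate, and hence the resolution limit at each point of $\Gamma$. We have not found such a result in the literature.

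Section 2 reduces the question to a modulus of stability. Section 3 finds its order for $d=2,3$ and its exact asymptotics for $d=2$. Section 4 proves Theorem \ref{main} and the rates. Examples and conclusions follow in Sections 5 and 6, and two technical lemmas are proved in the appendices.

\section{Properties of the coupled complex boundary residual}

Let $\mathcal H=\{z\in L^2(\Omega):\triangle z=z\}$. Let $Ef$ be the solution of $\triangle h=h$ with trace $f$, and let $\Lambda f=\partial_nEf$. Functions are real unless stated otherwise. We use the following standard facts \citep{BdM,Tay}.
\begin{itemize}
\item $E:H^s(\Gamma)\to H^{s+1/2}(\Omega)$ is bounded for $s\ge-1/2$, and maps $H^{-1/2}(\Gamma)$ isomorphically onto $\mathcal H$.
\item $\Lambda^s$ and $E^*E$ are positive, invertible, classical pseudodifferential operators on $\Gamma$, with principal symbols $|\xi|^s$ and $1/(2|\xi|)$ respectively.
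\end{itemize}
Hence
\begin{equation}\label{zf}
z\longmapsto f=(\Lambda^2+1)^{-1}E^*z
\end{equation}
is an isomorphism of $\mathcal H$ onto $H^{5/2}(\Gamma)$. Set $\|f\|_*=\|z\|_{0,\Omega}$. Then $\|f\|_*^2$ is the quadratic form of $(\Lambda^2+1)(E^*E)^{-1}(\Lambda^2+1)$, so
\begin{equation}\label{norm}
\|f\|_*^2=2\|\Lambda^{5/2}f\|^2_{0,\Gamma}+O(\|f\|^2_{2,\Gamma}).
\end{equation}

\begin{proposition}\label{rep}
We have $u_{im}(p)=K(p-p^\dagger)+\delta Ne$, where
\[
Kp=-E(\Lambda^2+1)^{-1}E^*(p\chi_{\Omega_0}),\qquad Ne=E(\Lambda^2+1)^{-1}(\Lambda e_1-e_2).
\]
The operator $K:P\to\mathcal H$ is compact with dense range, and the solutions of (\ref{BVP}) form the set $p^\dagger+\ker K$. If $z$ and $f$ are related by (\ref{zf}), then
\begin{equation}\label{dual}
K^*z=-(Ef)|_{\Omega_0},\qquad (Ne,z)_{0,\Omega}=(e_1,\Lambda f)_{0,\Gamma}-(e_2,f)_{0,\Gamma}.
\end{equation}
\end{proposition}

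\begin{proof}
Write the solution of (\ref{CCB}) as $u_0+E\phi$, where $u_0$ is the real solution of the equation with zero trace. Green's formula gives $\partial_nu_0=-E^*(p\chi_{\Omega_0})$. Therefore $(\Lambda+i)\phi=g_2^\delta+E^*(p\chi_{\Omega_0})+ig_1^\delta$, and
\[
u_{im}=E(\Lambda^2+1)^{-1}\big(\Lambda g_1^\delta-g_2^\delta-E^*(p\chi_{\Omega_0})\big).
\]
For exact data, $u_{im}=0$ is equivalent to (\ref{BVP}). This gives the representation and the solution set, and (\ref{dual}) follows by transposition. Compactness follows from the mapping properties above. If $K^*z=0$, the analytic function $Ef$ vanishes on $\Omega_0$, hence on $\Omega$, and so $z=0$.
\end{proof}

\begin{definition}
For $L\ge0$ let
\begin{gather*}
\mathcal F_L=\{f\in H^{5/2}(\Gamma):\ \|f\|_*\le1,\ \|Ef\|_{0,\Omega_0}\le e^{-L}\},\\
\nu(L)=\sup_{f\in\mathcal F_L}\big(\|\Lambda f\|_{L^1(\Gamma)}+\|f\|_{L^1(\Gamma)}\big).
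\end{gather*}
We define $\tau_-$ and $\tau_+$ as the lower and upper limits of $L^{3/2}\nu(L)$ as $L\to\infty$.
\end{definition}

By (\ref{dual}),
\begin{equation}\label{nudual}
\nu(L)=\sup\{(Ne,z)_{0,\Omega}:\ e\in\mathcal B,\ z\in\mathcal H,\ \|z\|_{0,\Omega}\le1,\ \|K^*z\|_P\le e^{-L}\}.
\end{equation}
Let $K\varphi_j=\omega_j\psi_j$ be a singular system, so that $\{\psi_j\}$ is an orthonormal basis of $\mathcal H$. Then (\ref{nudual}) yields
\begin{equation}\label{tail}
\sum_{\omega_j\le e^{-L}}(Ne,\psi_j)^2_{0,\Omega}\le\nu(L)^2\qquad\text{for all }e\in\mathcal B .
\end{equation}

\begin{remark}
\citet{ZG} give a value of $C_0$ only for balls and annuli. In fact $C_0=|\Gamma|^{1/2}$ is valid for every domain. Let $v$ solve (\ref{CCB}) with $p=0$ and boundary datum $e_2+ie_1$, and put $a=\|v\|^2_{1,\Omega}$, $b=\|v\|^2_{0,\Gamma}$. Then $a+ib=\int_\Gamma(e_2+ie_1)\bar v\,ds$. Hence $2ab\le a^2+b^2\le2|\Gamma|b$, and $\|Ne\|^2_{0,\Omega}\le a\le|\Gamma|$.
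\end{remark}

\section{Asymptotics of the modulus of stability}

In this section $L$ is large, and $c,C$ denote positive constants independent of $L$ and $f$.

\subsection{Case I: the order for $d=2,3$}

The upper bound below uses a frequency function in the manner of \citet{GL}. The lower bound uses a dimension count, in the spirit of \citet{Man}.

\begin{proposition}\label{order}
We have $0<\tau_-\le\tau_+<\infty$. Moreover,
\begin{equation}\label{sob}
\|f\|_{s,\Gamma}\le CL^{s-5/2}\qquad\text{for }f\in\mathcal F_L,\ 0\le s\le5/2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $0\ne f\in\mathcal F_L$ and $h=Ef\in H^3(\Omega)\subset C^1(\overline\Omega)$. For $0\le t\le t_1$, with $t_1$ small and fixed, let $\Omega^t=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>t\}$ and $\Gamma^t=\partial\Omega^t$. Consider the positive quantities
\[
H(t)=\int_{\Gamma^t}h^2,\qquad I(t)=\int_{\Omega^t}(|\nabla h|^2+h^2)=\int_{\Gamma^t}h\,\partial_nh .
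\]
Then $H'=-2I+O(H)$. Let $X$ be a smooth vector field equal to the outer normal on each $\Gamma^t$. The divergence of $(|\nabla h|^2+h^2)X-2(X\cdot\nabla h)\nabla h$ is $O(|\nabla h|^2+h^2)$, so
\[
I'=-\int_{\Gamma^t}(|\nabla h|^2+h^2)=-2\int_{\Gamma^t}(\partial_nh)^2+O(I)\le-2I^2/H+CI .
\]
Thus $(\ln(I/H))'\le C$. Integrating $(\ln H)'$, we obtain $H(0)\le C\exp(CI(0)/H(0))\,H(t_1)$.

Interior propagation of smallness \citep[Section 5]{ARRV} states that $\sup_S|h|\le C\|h\|_{0,\Omega_0}^{c}\|h\|_{0,\Omega}^{1-c}$ on each compact $S\subset\Omega$. Hence $H(t_1)\le Ce^{-cL}$. With $\alpha=\|f\|_{0,\Gamma}$, interpolation gives $I(0)=(\Lambda f,f)_{0,\Gamma}\le C\alpha^{8/5}$. Therefore
\[
\alpha^2\le C\exp(C\alpha^{-2/5}-cL).
\]
Either $C\alpha^{-2/5}\ge cL/2$, or $\alpha^2\le Ce^{-cL/2}$. In both cases $\alpha\le CL^{-5/2}$. Interpolation now gives (\ref{sob}), and so $\tau_+<\infty$.

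For the lower bound, cover $\overline\Omega_0$ by finitely many balls $B$ whose concentric doubles $2B$ lie in $\Omega$. In polar coordinates $(\varrho,\vartheta)$ on $2B$, a solution has the form $h=\sum_k\varrho^k\phi_k(\varrho)Y_k(\vartheta)$. Here $Y_k$ is a spherical harmonic of degree $k$, and $\phi_k$ is positive and increasing. If $Y_k=0$ for $k<2L$, then $\|h\|_{0,B}\le4^{-L}\|h\|_{0,2B}$. Consequently, at most $CL^{d-1}$ linear conditions on $f$ ensure that $\|Ef\|_{0,\Omega_0}\le e^{-L}\|f\|_*$.

Let $V_\lambda$ be the span of the eigenfunctions of $\Lambda$ with eigenvalues at most $\lambda$. By the local Weyl law \citep{Hor68}, $\dim V_\lambda\ge c\lambda^{d-1}$, and the squares of any orthonormal system in $V_\lambda$ sum to at most $C\lambda^{d-1}$ at each point. Take $\lambda$ to be a large fixed multiple of $L$. The functions $F\in V_\lambda$ for which $\Lambda^{-1}F$ meets the above conditions then form a space with an orthonormal basis $F_1,\dots,F_n$, where $n\ge c\lambda^{d-1}$. Since $\sum F_j^2\le Cn$, Khintchine's inequality provides signs for which $F=\sum\pm F_j$ satisfies
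\[
\|F\|_{L^1(\Gamma)}\ge c\int_\Gamma\Big(\sum F_j^2\Big)^{1/2}\ge \frac{c}{\sqrt n}\int_\Gamma\sum F_j^2=c\sqrt n .
\]
For $f=\Lambda^{-1}F$ we have $\|f\|_*\le CL^{3/2}\sqrt n$ and $f/\|f\|_*\in\mathcal F_L$. Hence $\nu(L)\ge cL^{-3/2}$.
\end{proof}

\subsection{Case II: the constant for $d=2$}

The potential $U$ is positive and superharmonic in $\Omega$, and smooth up to $\Gamma$. By Hopf's lemma, $\kappa:=|\nabla U|>0$ on $\Gamma$. Put $y=U$, and let $\theta$ be a harmonic conjugate of $U$ near $\Gamma$. For small $y_0$, the set $\{U\le y_0\}$ consists of one collar for each component $\Gamma_j$ of $\Gamma$. The conformal coordinates $(\theta,y)$ identify that collar with $(\R/\ell_j\Z)\times[0,y_0]$, where $\ell_j=\int_{\Gamma_j}\kappa\,ds$. On $\Gamma$ we have $d\theta=\kappa\,ds$, and $\Lambda$ has principal symbol $\kappa|\xi|$. The equation $\triangle h=h$ becomes
\[
h_{\theta\theta}+h_{yy}=Qh,\qquad Q=|\nabla U|^{-2}\in C^\infty .
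\]

Let $\Pi_\lambda$ be the projection onto the Fourier modes $e^{i\xi\theta}$ with $|\xi|\le\lambda$, on each component. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-n})$ for every $n$. The Fourier matrix of a pseudodifferential operator $A$ decays rapidly off the diagonal. Hence
\begin{equation}\label{offdiag}
\|\Pi_{\sigma L}A(1-\Pi_{\sigma'L})\|_{L^2\to L^2}=O(L^{-\infty})\qquad\text{for }0<\sigma<\sigma' .
\end{equation}

The next two lemmas show that a solution can be as small as $e^{-L}$ on $\Omega_0$ if and only if its boundary frequencies in $\theta$ exceed $L$, to leading order. In arc length, the local cut-off frequency is $L\kappa$.

\begin{lemma}\label{low}
For every $\sigma\in(0,1)$ we have $\sup_{f\in\mathcal F_L}\|\Pi_{\sigma L}f\|_{0,\Gamma}=O(L^{-\infty})$.
\end{lemma}

\begin{proof}
Fix $\sigma<\alpha<\alpha'<1$. Let $h=Ef$, so that $\|h\|_{C^1(\overline\Omega)}\le C$. We first show that for some fixed $y_1>0$,
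\begin{equation}\label{decay}
|h|+|\nabla h|\le Ce^{-\alpha'Ly},\qquad 0\le y\le y_1 .
\end{equation}

For a smooth open set $G\Subset\Omega_0$, let $U_G$ be its capacitary potential. It minimizes the Dirichlet integral among the functions in $H^1_0(\Omega)$ that equal $1$ on $G$. As $\Omega_0$ is Lipschitz, $U$ is the minimizer for $\Omega_0$. When $G$ exhausts $\Omega_0$, the constraint sets decrease to that of $\Omega_0$, so $U_G\to U$ in $H^1(\Omega)$. By boundary regularity the convergence holds in $C^1$ on the collars. We fix $G$ with $U_G\ge\alpha'y$ there.

The function $v=e^{-x_1}h$ satisfies $\triangle v=-2v_{x_1}$. Thus $F=v_{x_1}-iv_{x_2}$ satisfies $|\bar\partial F|\le|F|$. By the similarity principle \citep{Vek}, $F=e^S\Phi$ with $\Phi$ holomorphic in $\Omega$ and $|S|\le C(\Omega)$. Interior estimates give $|v|+|F|\le Ce^{-L}$ on $\overline G$. The maximum principle for the subharmonic function $\ln|\Phi|+LU_G$ in $\Omega\setminus\overline G$ now gives
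\[
|\nabla v|\le Ce^{-LU_G}\quad\text{in }\Omega .
\]
The points of $\{U=y_0\}$ can be joined to $G$ by paths of bounded length in a compact subset of $\Omega$, on which $U_G\ge c$. Hence $|v|\le Ce^{-cL}$ on $\{U=y_0\}$. Integrating in $y$, we obtain (\ref{decay}) with $y_1=\min(c,y_0)$.

Next let $\tilde h=\chi(y)h$, where the cut-off $\chi$ equals $1$ on $[0,y_1/2]$ and is supported in $[0,y_1)$. By (\ref{decay}),
\[
\tilde h_{\theta\theta}+\tilde h_{yy}=Q\tilde h+R,\qquad |R|\le O(L^{-\infty})\,e^{-\alpha Ly}.
\]
The Fourier coefficients in $\theta$ therefore satisfy
\[
\tilde h_\xi(y)=\int_0^\infty\frac{\sinh\xi t}{\xi}\,(Q\tilde h+R)_\xi(y+t)\,dt,\qquad 0\le\frac{\sinh\xi t}{\xi}\le te^{|\xi|t}.
\]
For $0<\beta<\alpha$ put $M(\beta)=\sup_ye^{\alpha Ly}\|\Pi_{\beta L}\tilde h(\cdot,y)\|_{L^2}$. By (\ref{decay}), $M(\beta)\le C$. We apply (\ref{offdiag}) to multiplication by $Q(\cdot,y)$, uniformly in $y$, and find
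\[
M(\beta)\le\frac{CM(\beta')+O(L^{-\infty})}{(\alpha-\beta)^2L^2}\qquad\text{for }\beta<\beta'<\alpha .
\]
Using this $n$ times gives $M(\sigma)=O(L^{-2n})$. Since $\tilde h(\cdot,0)=f$, the lemma follows.
\end{proof}

\begin{lemma}\label{high}
Let $b\in C^\infty(\Gamma)$ be supported on $\Gamma_j$, and let $\varepsilon>0$. For large $L$ and every $\lambda\in(2\pi/\ell_j)\Z$ with $\lambda\ge(1+\varepsilon)L$, there is a complex $f\in H^{5/2}(\Gamma)$ with
\[
\|f-be^{i\lambda\theta}\|_{5/2,\Gamma}\le C\lambda^{-1},\qquad \|Ef\|_{0,\Omega_0}\le C\lambda^{-1}e^{-L}.
\]
Here $C$ depends only on $b$, $\varepsilon$, $\Omega$ and $\Omega_0$.
\end{lemma}

\begin{proof}
We build an approximate solution in the collar of $\Gamma_j$ and then correct it. With $Y=\lambda y$ and $B=B(\theta,Y)$,
\[
(\partial_\theta^2+\partial_y^2-Q)(e^{i\lambda\theta-Y}B)=e^{i\lambda\theta-Y}\big[\lambda^2(B_{YY}-2B_Y)+2i\lambda B_\theta+B_{\theta\theta}-Q(\theta,Y/\lambda)B\big].
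\]
Take $B=\sum_{n=0}^6\lambda^{-n}b_n(\theta,Y)$ with $b_0=b$, and expand $Q$ by Taylor's formula in its second argument. The operator $\partial_Y^2-2\partial_Y$ maps the polynomials vanishing at $0$ onto all polynomials. So we can choose $b_1,\dots,b_6$ successively, polynomial in $Y$ and zero at $Y=0$, to cancel the terms of orders $\lambda^1,\dots,\lambda^{-4}$.

Let $h_0=\chi(y)e^{i\lambda\theta-Y}B$, where $\chi$ equals $1$ near $0$ and is supported in $[0,y_0)$. Extend $h_0$ by zero to $\Omega$. Then $R=(\triangle-1)h_0$ is supported in the collar, and
\begin{equation}\label{rem}
|R|+|\nabla R|\le C\lambda^{-4}(1+Y)^Ce^{-Y}\le C\lambda^{-4}e^{-LU}.
\end{equation}
The terms with derivatives of $\chi$ obey this bound because $\lambda\le CY$ on their support.

Let $\Omega'=\{x:\operatorname{dist}(x,\Omega)<1/\lambda\}$. Extend $R$ to the plane with $\|R\|_{1,\R^2}\le C\lambda^{-4}$, and fix a smooth extension of $U$ across $\Gamma$. Since $\triangle U$ vanishes to infinite order on $\Gamma$, we have $L|\triangle U|\le1$ and $L|U|\le C$ in $\Omega'\setminus\Omega$. Hence $\Psi=|x|^2-LU$ satisfies $\triangle\Psi\ge2$ in $\Omega'$ as a distribution.

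We now use the weighted estimate of \citet{Hor65}. For smooth $\Psi$ and $\phi\in C_c^\infty(\Omega')$ it reads
\[
\int|\bar\partial\phi|^2e^{2\Psi}\ge\frac12\int\triangle\Psi\,|\phi|^2e^{2\Psi},
\]
and it holds with $\partial$ in place of $\bar\partial$ by conjugation. Mollifying our $\Psi$ and using $\triangle=4\partial\bar\partial$, we get $\|e^\Psi\triangle\phi\|_{0,\Omega'}\ge4\|e^\Psi\phi\|_{0,\Omega'}$. Thus
\[
\|e^\Psi(\triangle-1)\phi\|_{0,\Omega'}\ge3\|e^\Psi\phi\|_{0,\Omega'} .
\]
By the Hahn--Banach theorem and (\ref{rem}), there is $h_1$ with $(\triangle-1)h_1=R$ in $\Omega'$ and
\[
\|e^{LU}h_1\|_{0,\Omega'}\le C\|e^{LU}R\|_{0,\Omega'}\le C\lambda^{-4}.
\]
In particular $\|h_1\|_{0,\Omega_0}\le C\lambda^{-4}e^{-L}$. Interior estimates on discs of radius $1/\lambda$ give
\[
\|h_1\|_{3,\Omega}\le C\lambda^3(\|h_1\|_{0,\Omega'}+\|R\|_{1,\Omega'})\le C\lambda^{-1}.
\]
Since $h_0=0$ on $\Omega_0$, the trace $f$ of $h_0-h_1$ has the required properties.
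\end{proof}

It remains to find the bounded noise that has the largest weighted mass above the cut-off frequency. It is a square wave. This is an inequality of Bohr--Favard type \citep{Fav}, and Appendix A proves the form that we need.

\begin{lemma}\label{square}
Let $\gamma=\frac8{\pi^2}(1+3^{-5}+5^{-5}+\cdots)=\frac{31\zeta(5)}{4\pi^2}$, and let $a\in C^\infty(\R/\ell\Z)$. There is a constant $C$ such that for all $L\ge1$ and all measurable $g:\R/\ell\Z\to\{\pm1\}$,
\[
L^3\big\||\partial_\theta|^{-3/2}(1-\Pi_L)(ag)\big\|^2_{L^2(d\theta)}\le\gamma\int a^2\,d\theta+\frac CL .
\]
\end{lemma}

We can now prove the main result of this section.

\begin{theorem}\label{sharp}
If $d=2$, then $\lim_{L\to\infty}L^{3/2}\nu(L)=\tau_*$.
\end{theorem}

\begin{proof}
Let $J=\int_\Gamma\kappa^{-3}ds$, so that $\tau_*^2=\gamma J/2$.

\emph{Upper bound.} Let $f\in\mathcal F_L$ and $\sigma<1$. Put $Z=\kappa\Lambda f$ and $a=\kappa^{-2}$, and choose $g=\pm1$ with $gZ=|Z|$. By Lemma \ref{low} and (\ref{offdiag}), $\|\Pi_{\sigma L}Z\|_{L^2}=O(L^{-\infty})$. Therefore
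\[
\|\Lambda f\|_{L^1(\Gamma)}=\int agZ\,d\theta\le\big\||\partial_\theta|^{-3/2}(1-\Pi_{\sigma L})(ag)\big\|_{L^2(d\theta)}\,\big\||\partial_\theta|^{3/2}Z\big\|_{L^2(d\theta)}+O(L^{-\infty}).
\]
Since $\int a^2d\theta=J$, Lemma \ref{square}, applied on each component, bounds the first factor by $(\sigma L)^{-3/2}(\gamma J+o(1))^{1/2}$. The second factor equals $\|\kappa^{1/2}|\partial_\theta|^{3/2}\kappa\Lambda f\|_{0,\Gamma}$. The operator acting on $f$ here has the same principal symbol as $\Lambda^{5/2}$. By (\ref{norm}) and (\ref{sob}), this factor is at most $2^{-1/2}+o(1)$. Also $\|f\|_{L^1(\Gamma)}=O(L^{-5/2})$. Letting $\sigma\to1$ gives $\tau_+\le\tau_*$.

\emph{Lower bound.} Fix $\varepsilon>0$ and $n\ge1$. Let $m$ run over the odd integers in $[1,n]$, and put $S_n=\sum m^{-5}$. Let $\lambda=(1+\varepsilon)L$, and choose $\lambda_j\in(2\pi/\ell_j)\Z$ with $\lambda\le\lambda_j\le\lambda+C$. Taking imaginary parts in Lemma \ref{high}, we obtain a real $f$ with $\|Ef\|_{0,\Omega_0}\le e^{-L}$ and
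\[
f=\kappa^{-4}\sum_mm^{-5}\sin(m\lambda_j\theta)+O(L^{-1})\quad\text{in }H^{5/2}(\Gamma_j).
\]
For $s=1$ and $s=5/2$ it follows that
\[
\Lambda^sf=\lambda^s\kappa^{s-4}\sum_mm^{s-5}\sin(m\lambda_j\theta)+O(\lambda^{s-1})\quad\text{in }L^2(\Gamma_j).
\]
Averaging the oscillations in (\ref{norm}) gives $\|f\|_*^2=(S_nJ+o(1))\lambda^5$. The mean of $\operatorname{sign}(\sin t)\sin mt$ is $2/(\pi m)$. So testing $\Lambda f$ against $\operatorname{sign}\sin(\lambda_j\theta)$ gives
\[
\|\Lambda f\|_{L^1(\Gamma)}\ge\big(\tfrac2\pi S_nJ+o(1)\big)\lambda .
\]
As $f/\|f\|_*\in\mathcal F_L$, we conclude that $\tau_-\ge(1+\varepsilon)^{-3/2}\frac2\pi(S_nJ)^{1/2}$. This tends to $\tau_*$ as $\varepsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Convergence and divergence for noisy data}

For $0<\omega\le\|K\|$, let $\rho(t,\omega)$ solve
\[
\ddot\rho+\eta\dot\rho+\omega^2\rho=0,\qquad \rho(t_0)=1,\quad\dot\rho(t_0)=0,
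\]
and put $\mathcal E=\omega^2\rho^2+\dot\rho^2$. Let $s(t)=(1+t)^{1/2}$ for constant damping and $s(t)=t$ for $\eta=r/t$. The following filter estimates are of a standard type and are proved in Appendix B.

\begin{lemma}\label{filter}
With constants independent of $t$ and $\omega$:
\begin{itemize}
\item[(a)] $\mathcal E\le\min(\omega^2,Cs^{-2})$, and $s^2\mathcal E\to0$ as $t\to\infty$ for each $\omega$;
\item[(b)] $0\le1-\rho\le\min(2,C\omega s)$;
\item[(c)] $s^2\mathcal E\le C_\mu(\omega s)^{-4\mu}$ for all $\mu>0$ if $\eta$ is constant, and for $0<4\mu\le r-2$ if $\eta=r/t$.
\end{itemize}
\end{lemma}

Since $p_0-p^\dagger\perp\ker K$, we can write $p_0-p^\dagger=\sum a_j\varphi_j$ and $Ne=\sum n_j\psi_j$. With $\rho_j=\rho(t,\omega_j)$, the solution of (\ref{flow}) is $p^\delta=p^\dagger+q_0-\delta q_1$, where
\begin{equation}\label{split}
q_0=\sum\rho_ja_j\varphi_j,\qquad q_1=\sum\frac{1-\rho_j}{\omega_j}n_j\varphi_j,\qquad u_{im}(p^\delta)=\sum\rho_j(\omega_ja_j+\delta n_j)\psi_j .
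\end{equation}
Hence $D_{TE}\le D_0+\delta D_1$, with
\[
D_0^2=\sum\mathcal E(t,\omega_j)a_j^2,\qquad D_1^2=\sum\mathcal E(t,\omega_j)\omega_j^{-2}n_j^2 .
\]

\begin{lemma}\label{est}
Let $l=\ln s(t)$. Uniformly in $e\in\mathcal B$, we have $\|q_1(t)\|_P\le Cs(1+l)^{-3/2}$ for all $t\ge t_0$, and
\[
D_0(t)=o(1/s),\qquad D_1(t)\le(\tau_++o(1))\,l^{-3/2}\qquad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proof}
The bound for $D_0$ follows from Lemma \ref{filter}(a) by dominated convergence. Split the sum for $D_1$ at $\omega=e^{-l+\sqrt l}$. By (\ref{tail}) and Lemma \ref{filter}(a), $D_1\le\nu(l-\sqrt l)+Ce^{-\sqrt l}$. Split the sum for $q_1$ at $\omega=s^{-1/2}$. By (\ref{tail}) and Lemma \ref{filter}(b), $\|q_1\|_P\le Cs\,\nu(l/2)+Cs^{1/2}$. Proposition \ref{order} completes the proof.
\end{proof}

\begin{lemma}\label{lower}
Fix $\alpha>0$. For each small $\delta$ there is $e\in\mathcal B$ such that $\|u_{im}(p)\|_{0,\Omega}\le\tau\delta$ implies
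\[
\|p-p^\dagger\|_P\ge\delta^{1-\alpha}\big[(\tau_-\alpha^{-3/2}-o(1))|\ln\delta|^{-3/2}-\tau\big],
\]
where $o(1)\to0$ as $\delta\to0$, independently of $p$ and $\tau$.
\end{lemma}

\begin{proof}
Let $L=\alpha|\ln\delta|$. Choose $e$ and $z$ in (\ref{nudual}) with $(Ne,z)_{0,\Omega}\ge\nu(L)-L^{-2}$. Then
\[
\tau\delta\ge(u_{im}(p),z)_{0,\Omega}\ge\delta(\nu(L)-L^{-2})-\delta^\alpha\|p-p^\dagger\|_P .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{est}, $D(t)\to0$. So the first time at which $D\le\tau\delta$ exists, and it is admissible. The constants $\tau_\pm$ are positive and finite by Proposition \ref{order}. Write $L=|\ln\delta|$.

(i) Consider any sequence $\delta\to0$, with arbitrary noises in $\mathcal B$ and admissible times $T$. By (\ref{split}), $\|Kq_0(T)\|_{0,\Omega}\le\tau\delta+C\delta\to0$. Thus each coefficient $\rho_ja_j$ of $q_0(T)$ tends to zero. Since $|\rho_j|\le1$, dominated convergence gives $q_0(T)\to0$.

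If $s(T)\le1/\delta$, Lemma \ref{est} gives $\delta\|q_1(T)\|_P\le CL^{-3/2}$. If $s(T)>1/\delta$, then by (\ref{adm}),
\[
\tau\delta\le D_0(T)+(\tau_++o(1))\,\delta L^{-3/2}.
\]
The hypothesis on $\tau$ yields $\delta L^{-3/2}\le CD_0(T)$, and therefore $\delta\|q_1(T)\|_P\le Cs(T)D_0(T)=o(1)$. Hence $p^\delta(T)\to p^\dagger$.

(ii) Along some sequence $\delta\to0$ we have $\tau L^{3/2}\le\beta\tau_-$ with $0<\beta<1$. Apply Lemma \ref{lower} with $1<\alpha<\beta^{-2/3}$. The resulting lower bound is $c\,\delta^{1-\alpha}L^{-3/2}\to\infty$.

(iii) Formula (\ref{taustar}) is Theorem \ref{sharp}. Suppose that $\tau L^{3/2}\to\beta\tau_*$. Lemma \ref{lower} gives $\Err(\delta)\ge c\,\delta^{1-\alpha}L^{-3/2}$ for every positive $\alpha<\beta^{-2/3}$. Now let $\alpha>\beta^{-2/3}$, so that $\alpha>1$. If $s(t)\ge\delta^{-\alpha}$ and $\delta$ is small, then
\[
D_{TE}(t)\le C\delta^\alpha+(\tau_*\alpha^{-3/2}+o(1))\,\delta L^{-3/2}<\tau\delta .
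\]
So admissible times satisfy $s(T)<\delta^{-\alpha}$, and $\Err(\delta)\le C+C\delta^{1-\alpha}$.
\end{proof}

We next show what a small threshold gains in accuracy.

\begin{theorem}\label{rates}
Let $p_0-p^\dagger=(K^*K)^\mu v$ with $\|v\|_P\le1$ and $\mu>0$. If $\eta=r/t$, assume $4\mu\le r-2$. Let $\tau=\tau_1|\ln\delta|^{-3/2}$ with a constant $\tau_1>0$.
\begin{itemize}
\item[(i)] If $\tau_1>(2\mu+1)^{3/2}\tau_+$, then for small $\delta$, uniformly in $v$,
\[
\Err(\delta)\le C\big(\delta|\ln\delta|^{-3/2}\big)^{2\mu/(2\mu+1)}.
\]
\item[(ii)] If $\tau_1<(2\mu+1)^{3/2}\tau_-$, then $\delta^{-2\mu/(2\mu+1)}\Err(\delta)\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $L=|\ln\delta|$, $\varepsilon=\tau\delta$ and $s_1=\varepsilon^{-1/(2\mu+1)}$. By Lemma \ref{filter}(c), $D_0\le Cs^{-2\mu-1}$. If $s(T)>s_1$, then $\ln s(T)\ge L/(2\mu+1)$, so $\delta D_1(T)\le(1-c)\varepsilon$ by Lemma \ref{est}. Then (\ref{adm}) gives $c\varepsilon\le D_0(T)$. In all cases, therefore, $s(T)\le Cs_1$, and
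\[
\delta\|q_1(T)\|_P\le C\delta s_1L^{-3/2}\le C\varepsilon^{2\mu/(2\mu+1)}.
\]
Write $q_0(T)=q'+q''$, where $q'$ contains the terms with $\omega_j\le\delta^{1/(4\mu+2)}$. By (\ref{split}) and (\ref{tail}),
\[
\|Kq'\|_{0,\Omega}\le\varepsilon+\delta\,\nu(L/(4\mu+2))\le C\varepsilon .
\]
H\"older's inequality and the source condition give $\|q'\|_P\le C\varepsilon^{2\mu/(2\mu+1)}$. Finally $\|Kq''\|_{0,\Omega}\le C\delta$, so $\|q''\|_P\le C\delta^{(4\mu+1)/(4\mu+2)}$, which is of smaller order.

(ii) Apply Lemma \ref{lower} with $1/(2\mu+1)<\alpha<(\tau_-/\tau_1)^{2/3}$.
\end{proof}

\begin{remark}
No fixed $\tau$ achieves the rate in (i) uniformly in $v$. Take $v=\varphi_j$, $e=0$ and $\delta=\omega_j^{2\mu+1}/\tau$. Both principles then stop at $t_0$, with error $(\tau\delta)^{2\mu/(2\mu+1)}$.
\end{remark}

\section{Examples}

In both examples $\Omega$ is the unit disc, viewed as a subset of $\mathbb C$.

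\smallskip\noindent\textbf{Example 1.}
Any disc with closure in $\Omega$ has the form $\Omega_0=\{x:|x-x_0|<a|1-\bar x_0x|\}$, where $0<a<1$ and $b=|x_0|<1$. Then $\kappa=(1-b^2)|x-x_0|^{-2}/|\ln a|$, and (\ref{taustar}) becomes
\[
\tau_*^2=\frac{31\,\zeta(5)}{4\pi}\,|\ln a|^3\,\frac{1+9b^2+9b^4+b^6}{(1-b^2)^3}.
\]
For the concentric disc of radius $a$ this gives $\tau_*\approx1.599\,|\ln a|^{3/2}$.

\smallskip\noindent\textbf{Example 2.}
Let $\Omega_0=(-\frac12,\frac12)^2$, the first test case of \citet{ZG}. By the maximum principle, $\kappa$ increases with $\Omega_0$. Comparison with the inscribed and circumscribed discs gives $0.32<\tau_*<0.93$. So the threshold $0.93\,\delta|\ln\delta|^{-3/2}$ gives strong convergence, while $0.32\,\delta|\ln\delta|^{-3/2}$ allows blow-up. The threshold required by the earlier theory is about $5\delta$.

\section{Conclusions}

For interior sources and bounded noise, the discrepancy threshold of SOAR with the CCBM residual can be lowered to the order $\delta|\ln\delta|^{-3/2}$ and no further. In the plane the critical constant is (\ref{taustar}). Under the source condition of Theorem \ref{rates}, the critical constant for the rate is $(2\mu+1)^{3/2}$ times as large.

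These results are asymptotic, worst-case statements about the continuous flow. They show that a fixed value such as $\tau=0.01$ defines a convergent method, but they do not bound its error at a given noise level. We have not treated discretization, random noise, or thresholds exactly on the borderline. For $d=3$ we have not shown that $\tau_-=\tau_+$.

\appendix

\section{Proof of Lemma \ref{square}}

We construct a majorant of $|\xi|^{-3}\chi_{\{|\xi|\ge1\}}$ by the interpolation method of Beurling and Selberg \citep[see][]{Vaa}, and then use subadditivity. The index $m$ is always odd, and positive unless stated otherwise. We need the numerical bounds
\[
\sum m^{-2}<\tfrac54,\qquad \sum m^{-3}<1.06,\qquad 3\sum_{m\ge5}m^{-4}<0.008 .
\]
Put $c_m=-3m^{-4}$ for $m\ge3$, $c_1=3\sum_{m\ge3}m^{-5}$ and $c_{-m}=-c_m$. Then $\frac1{81}\le c_1\le1$ and $\sum c_m/m=0$. Let $k$ be the even function that vanishes outside $[-\pi,\pi]$ and satisfies
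\[
\frac{\pi^2}2k(t)=(\pi-t)A(t)-\sum c_m\sin mt\quad(0\le t\le\pi),\qquad A(t)=\sum m^{-3}\cos mt .
\]
Termwise integration gives
\begin{equation}\label{khat}
\hat k(\xi):=\int k(t)e^{-i\xi t}dt=\frac4{\pi^2}\cos^2\frac{\pi\xi}2\sum_{m\in2\Z+1}\Big[\frac{|m|^{-3}}{(\xi-m)^2}+\frac{c_m}{\xi-m}\Big].
\end{equation}
In particular $\hat k(0)=\gamma$. Since $\int_0^\pi t(\pi-t)\cos mt\,dt=0$ and $\int_0^\pi t\sin mt\,dt=\pi/m$, we also have
\begin{equation}\label{moment}
\int_0^\pi tk(t)\,dt=0 .
\end{equation}

\emph{Step 1: $\hat k(\xi)\ge|\xi|^{-3}\chi_{\{|\xi|\ge1\}}$.} The terms $\pm m$ in (\ref{khat}) add up to
\[
m^{-3}\big[(m-\xi)^{-2}+(m+\xi)^{-2}\big]-\frac{2mc_m}{m^2-\xi^2}.
\]
For $0\le\xi<1$ this is non-negative, because $c_m<0$ for $m\ge3$ and $c_1\le1$.

Let $\xi>1$. We use the identity $\frac4{\pi^2}\cos^2\frac{\pi\xi}2\sum_{m\in2\Z+1}(\xi-m)^{-2}=1$, together with
\[
\frac{m^{-3}-\xi^{-3}}{(\xi-m)^2}-\frac{3m^{-4}}{\xi-m}=-\frac3{m^4\xi}-\frac2{m^3\xi^2}-\frac1{m^2\xi^3}.
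\]
They give $\hat k(\xi)-\xi^{-3}=\frac4{\pi^2\xi^2}\cos^2\frac{\pi\xi}2\;G(\xi)$, where, with $u_m=\xi/(\xi+m)\in(0,1)$,
\[
G(\xi)=\frac{2(3+c_1)\xi^2}{\xi^2-1}+\sum\Big[\frac{u_m^2-3u_m-2}{m^3}-\frac1{\xi(\xi+m)^2}-\frac1{m^2\xi}\Big].
\]
Each bracket is at least $-4m^{-3}-2m^{-2}\xi^{-1}$. Hence $G(\xi)\ge6+6\xi^{-2}-4.24-2.5\,\xi^{-1}>0$.

\emph{Step 2: the sign of $k$.} For odd $m$ we have $|\cos mt|\le m|\cos t|$. So $\frac34\cos t\le A(t)\le\frac54\cos t$ on $[0,\pi/2]$. There $A'\le0$ too, since $A'(0)=0$ and $A''=\frac12\ln\tan(t/2)$. Consequently
\[
\frac{\pi^2}2k'(t)=(\pi-t)A'(t)+2A(t)-(3+c_1)\cos t\le0\qquad\text{on }(0,\pi/2].
\]
For $0\le u\le\pi/2$,
\[
\frac{\pi^2}2k(\pi-u)=-uA(u)-c_1\sin u+3\sum_{m\ge3}m^{-4}\sin mu .
\]
If $u\le\pi/3$, this is at most $-\frac38u+0.18u\le0$. If $u\ge\pi/3$, then $\sin3u\le0$, and it is at most $-\sqrt3/162+0.008<0$. As $k(0)>0$, there is a zero $t_*\in(0,\pi/2)$ of $k$ such that $k$ is non-increasing on $[0,t_*]$ and $k\le0$ on $[t_*,\pi]$.

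\emph{Step 3: $\int_0^\pi k\phi\ge0$ for every continuous subadditive $\phi$ on $[0,\pi]$.} Let $b$ maximize $\phi(t)/t$ on $[t_*,\pi]$, and put $\psi(t)=\phi(t)-t\phi(b)/b$. Then $\psi$ is subadditive, $\psi(b)=0$, and $\psi\le0$ on $[t_*,\pi]$. It follows that $\psi(b_j)\ge0$ for $b_j=2^{-j}b$, $j\ge0$.

We claim that $\Phi(u)=\int_0^u\psi\ge0$ for $0<u\le b$. We use a pairing device familiar from bin packing \citep{CL}. Choose $j$ with $b_j/2<u\le b_j$, and let $u'=b_j-u<b_j/2$. Then
\[
\Phi(u)-\Phi(u')=\frac12\int_{u'}^u\big(\psi(t)+\psi(b_j-t)\big)\,dt\ge0 .
\]
Repeating this step produces points that reach or tend to $0$, which proves the claim. By (\ref{moment}) and Step 2,
\[
\int_0^\pi k\phi=\int_0^\pi k\psi\ge\int_0^{t_*}k\psi=-\int_0^{t_*}k'\Phi\ge0 .
\]

\emph{Step 4: conclusion.} Let $\phi(t)=\int a(\theta)^2|g(\theta+t/L)-g(\theta)|\,d\theta$. The triangle inequality and the smoothness of $a$ show that $\phi+C/L$ is subadditive on $[0,\pi]$, with $C$ independent of $g$. Since $g=\pm1$,
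\[
\int(ag)(\theta)\,(ag)(\theta+t/L)\,d\theta=\int a^2d\theta-\phi(t)+O(1/L),\qquad0\le t\le\pi .
\]
By Step 1 and Parseval's identity, the left-hand side in Lemma \ref{square} is at most
\[
2\int_0^\pi k(t)\int(ag)(\theta)\,(ag)(\theta+t/L)\,d\theta\,dt=\gamma\int a^2d\theta-2\int_0^\pi k\phi+O(1/L).
\]
Step 3, applied to $\phi+C/L$, finishes the proof.\qed

\section{Proof of Lemma \ref{filter}}

Since $\dot{\mathcal E}=-2\eta\dot\rho^2$, the energy $\mathcal E$ is non-increasing. Thus $\mathcal E\le\omega^2$ and $|\rho|\le1$. We use anchored energies, as in \citet{SBC} and \citet{ZG}. For constant damping and for $\eta=r/t$ respectively,
\begin{align*}
W&=(\dot\rho+\tfrac\eta2\rho)^2+\tfrac{\eta^2}4\rho^2+\omega^2\rho^2,&\dot W&=-\eta\mathcal E,\\
W&=(t\dot\rho+\tfrac r2\rho)^2+\tfrac{r(r-2)}4\rho^2+t^2\omega^2\rho^2,&\dot W&=-(r-2)t\mathcal E .
\end{align*}
In both cases $0\le W\le C$, so $\int_{t_0}^\infty\mathcal E\,d(s^2)\le C$. With the monotonicity of $\mathcal E$, this gives (a).

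Next, $\dot\rho(t)=-\omega^2\int_{t_0}^t\exp(-\int_u^t\eta)\rho(u)\,du$. Hence $|\dot\rho|\le\omega^2/\eta$ or $|\dot\rho|\le\omega^2t$, respectively. So $1-\rho\le\min(2,C\omega^2s^2)$, which implies (b).

For (c) with constant damping, $W\le C\omega^{-2}\mathcal E$ gives $W\le Ce^{-c\omega^2t}$. Together with $\mathcal E\le CW$ and $\eta t\,\mathcal E(t)\le2W(t/2)$, this yields $s^2\mathcal E\le Ce^{-c\omega^2s^2}$.

For $\eta=r/t$ we have $t^2\mathcal E\le CW$. If $\omega t\ge1$, we also have $W\le(1+C/(\omega t))\,t^2\mathcal E$, and so
\[
\frac d{dt}\ln W\le-\frac{r-2}t+\frac C{\omega t^2}.
\]
Integrating from $\max(1,1/\omega)$ gives $W\le C\min(1,(\omega t)^{2-r})$, which proves (c).\qed

\end{document}
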